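# Trading Off Progress Curves and Solvability Profiles: Sharp Bounds for a Gaussian Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simulation-optimization solvers are often judged by two kinds of plots. Progress curves show the quality of the current recommendation. Solvability profiles show how soon some recommendation has cut the optimality gap to a fraction $\alpha$ of its initial value. We determine how good the second plot can be when the first must be nearly optimal, for a quadratic location problem with Gaussian inputs and gradient estimates in fixed dimension $d$. Suppose that a solver's quantile progress curves are at most $\lambda>1$ times those of the sample mean. For small $\alpha$ and any $\beta\ge 1/2$, the least budget with which such a solver can solve every instance with probability $\beta$ is of order

$$\min\Big\{\alpha^{-d/(d+2)}\,\ell^{\,(\sqrt\lambda+1)/(\sqrt\lambda-1)},\ \ell/\alpha\Big\},\qquad \ell=\ln\frac1{1-\beta},$$

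with constants depending on $d$ and $\lambda$. One solver attains this order for all such $\alpha$ and $\beta$. We also find the sharp order when only the mean progress curve is constrained and $\ell\le\alpha^{-d/2}$. An asymptotic form of the quantile upper bound extends to locally quadratic problems, given a solver that obeys a functional central limit theorem and a consistent estimator of its covariance.

## 1 Introduction and Motivation

A simulation-optimization (SO) solver sees its objective function only through noisy replications, so it does not know the true quality of the solutions it recommends. This affects how solvers should be compared. Eckman et al. [2021] propose two families of plots for the purpose. Mean and quantile *progress curves* summarize the relative optimality gap of the current recommendation. *Solvability profiles*, which adapt the data profiles of Moré and Wild [2009], summarize the *$\alpha$-solve time*, the first time at which that gap is at most $\alpha$. Eckman et al. study how to estimate these plots. We ask which pairs of plots a solver can produce at all.

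The two plots reward different behavior. To obtain a low progress curve, a solver should recommend its best estimate. To obtain a short solve time, it should recommend many different plausible solutions, because one success suffices. The more reliably it must succeed, the farther it must search from its best estimate, and the more its progress curves suffer.

The closest earlier work is Astete-Morales et al. [2016], who observed that best-so-far criteria can be inflated in noisy optimization. Their Theorem 2 shows, under an assumed convergence rate for an evolution strategy on the noisy sphere, that extra search points improve the exponent of the best-so-far gap by $2/d$. Applied to a solver whose gap decays like $1/n$, this device gives solve times of order $\alpha^{-d/(d+2)}$. We take that idea from them and do not count this exponent as a contribution. Their analysis concerns convergence exponents at a fixed confidence level, so it does not detect the conflict studied here.

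Conflicts between typical performance and tail risk are known for bandit regret [Fan and Glynn, 2021, Simchi-Levi et al., 2023]. Like those papers and Brown and Low [1996], we use a change of measure to turn a guarantee on one problem into a restriction on another. We know of no earlier bound on solve times under a constraint on progress curves.

Our contributions are as follows.

- For a Gaussian location problem, we bound from below the $\beta$-quantile of the solve time of every solver whose quantile progress curves are within a factor $\lambda$ of those of the sample mean. The *constant* $\lambda$ in one plot determines an *exponent*, $(\sqrt\lambda+1)/(\sqrt\lambda-1)$, in the other.
- We construct a solver that matches this bound up to a constant without knowing $\alpha$, $\beta$ or the budget. It searches widely when its own history is improbable.
- For the same problem, we find the sharp order when only the mean progress curve is constrained, provided $\ln(1/(1-\beta))\le\alpha^{-d/2}$.
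- We extend the construction, with asymptotic guarantees, to locally quadratic problems and solvers that obey a functional central limit theorem with an estimable covariance.

Section 2 defines the setting and gives a baseline. Section 3 states the two trade-offs. Section 4 describes the optimal solver and its extension, and Section 5 concludes. The appendices contain all proofs.

## 2 Problems, Solvers and Metrics

Fix $d\ge1$. For $\theta\in\Theta:=\{\theta\in\mathbb R^d:1\le\|\theta\|\le2\}$, problem $\theta$ is to place a facility so as to minimize its expected squared distance to a random demand point:

$$\min_{x\in\mathbb R^d} f_\theta(x),\qquad f_\theta(x):=\mathbb E\|x-\xi\|^2=\|x-\theta\|^2+d,\qquad \xi\sim N(\theta,I).$$

The initial solution is $x_0=0$. A replication at $x$ returns $\|x-\xi\|^2$ and its gradient $2(x-\xi)$, and so reveals $\xi$.

A *solver* is any sequence of recommendations $X_1,X_2,\dots$ in which $X_n$ is a function of the first $n$ inputs $\xi_1,\dots,\xi_n$ and of independent internal randomness. Solvers that ignore gradients or use common random numbers have no more information than this, so our lower bounds cover them. We write $P_\theta$ for the law of a macroreplication on problem $\theta$.

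We use the metrics of Eckman et al. [2021], counting time in replications instead of fractions of a budget. The relative optimality gap and the $\alpha$-solve time are

$$\nu_n:=\frac{f_\theta(X_n)-f_\theta(\theta)}{f_\theta(x_0)-f_\theta(\theta)}=\frac{\|X_n-\theta\|^2}{\|\theta\|^2},\qquad \tau(\alpha):=\inf\{n\ge1:\nu_n\le\alpha\}.$$

The mean progress is $\mu(n):=\mathbb E\nu_n$, and the quantile progress $\chi_\beta(n)$ is the $\beta$-quantile of $\nu_n$. Let $\pi_\beta(\alpha)$ be the $\beta$-quantile of $\tau(\alpha)$. The quantile-solvability profile at time $t$ is the fraction of problems with $\pi_\beta(\alpha)\le t$. All of these quantities refer to the true objective function, and their dependence on $\theta$ is suppressed.

Our benchmark is the classical efficient solution, the sample mean $\bar\xi_n$. If $q_\beta$ is the $\beta$-quantile of the $\chi^2_d$ distribution, then the benchmark has quantile progress $q_\beta/(n\|\theta\|^2)$ and mean progress $d/(n\|\theta\|^2)$. For $\lambda>1$, we call a solver

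- *$\lambda$-efficient at level $\beta$* if $\chi_\beta(n)\le\lambda q_\beta/(n\|\theta\|^2)$ for all $n\ge1$ and $\theta\in\Theta$;
- *$\lambda$-efficient in mean* if $\mu(n)\le\lambda d/(n\|\theta\|^2)$ for all $n\ge1$ and $\theta\in\Theta$.

Efficiency at every level in $(0,1)$ implies efficiency in mean. Throughout, we write

$$\ell:=\ln\frac1{1-\beta},\qquad t_\alpha:=\alpha^{-d/(d+2)},\qquad \kappa:=\frac{\sqrt\lambda-1}{\sqrt\lambda+1}\in(0,1).$$

If progress curves are unrestricted, it is optimal up to a constant to estimate $\theta$ and then scan a confidence ball. This elementary fact is our baseline.

**Proposition 1** *There are $c,C>0$, depending only on $d$, with the following property. If $\alpha\in(0,1)$ and $\ln2\le\ell\le\alpha^{-d/2}$, then the infimum over all solvers of $\sup_{\theta\in\Theta}\pi_\beta(\alpha)$ lies between $c\,t_\alpha\ell^{d/(d+2)}$ and $C\,t_\alpha\ell^{d/(d+2)}$.*

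Some restriction on $\ell$ is needed, because $O(\alpha^{-d/2})$ recommendations suffice to scan all of $\Theta$.

## 3 Can Both Plots Be Nearly Optimal?

### 3.1 Quantile Progress Curves

Our main result gives the sharp order of the solve time when quantile progress is constrained.

**Theorem 1** *Fix $d\ge1$ and $\lambda>1$, and consider the problems of Section 2. There are $c,C,\alpha_0>0$, depending only on $d$ and $\lambda$, such that the following hold for all $\alpha\in(0,\alpha_0]$ and $\beta\in[1/2,1)$, with*

$$\Psi:=\min\{t_\alpha\ell^{1/\kappa},\ \ell/\alpha\}.$$

1. *Every solver that is $\lambda$-efficient at all levels in $[1/2,\beta]$ has $\pi_\beta(\alpha)>c\Psi$ on at least half of $\Theta$, by volume. The solver may depend on $\alpha$ and $\beta$.*
2. *There is a solver, depending only on $d$ and $\lambda$, that is $\lambda$-efficient at all levels in $(0,1)$ and has $\pi_\beta(\alpha)\le C\Psi$ for every $\theta\in\Theta$.*

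Thus, on the uniformly weighted testbed $\Theta$, no solver covered by Part 1 has a quantile-solvability profile above $1/2$ at time $c\Psi$. The solver of Part 2 has a profile equal to $1$ at time $C\Psi$.

The theorem can also be read as a tail bound. Among solvers that are $\lambda$-efficient at all levels, the smallest worst-case value of $\Pr\{\tau(\alpha)>t\}$, for $t\ge Ct_\alpha$, has negative logarithm of order

$$(t/t_\alpha)^\kappa+\alpha t.$$

At a fixed confidence level, the two plots are compatible. Any $\lambda>1$ permits solve times of the optimal order $t_\alpha$, even though the benchmark's progress curves reach $\alpha$ only at times of order $1/\alpha$.

At high confidence they conflict. For small $\alpha$, the budget grows like $\ell^2$ when $\lambda=9$, like $\ell^3$ when $\lambda=4$ and like $\ell^{3+2\sqrt2}$ when $\lambda=2$. These exponents do not depend on the dimension. Since $1/\kappa>1>d/(d+2)$, no finite $\lambda$ recovers the baseline of Proposition 1.

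*Remark:* The following heuristic explains the exponent; the proofs do not rely on it. Let $y$ be the error of the sample mean, treated as a smooth function of $s=\ln n$. Put $A=n\|y\|^2$ and $V=\int n\|y'\|^2\,ds$. A path has probability roughly $e^{-(A+V)/2}$.

The solver can observe $V$, and large values of $V$ are rare on every problem. It can therefore afford to search all standardized squared distances up to $(\lambda-1)V$. For this search to keep failing, the path must maintain $A\ge(\lambda-1)V$.

For $\gamma\in(0,1)$, completing a square gives $(V+\gamma A)'\ge\gamma(1-\gamma)A$. Along a failing path, $V+\gamma A$ must then grow at exponential rate at least $\gamma(1-\gamma)/(\gamma+(\lambda-1)^{-1})$. The maximum over $\gamma$ is $\kappa$. This calculation is a form of the weighted Hardy inequality [Hardy et al., 1952].

### 3.2 Mean Progress Curves

A constraint on the mean is weaker, since it allows very poor recommendations if they are rare enough. It still rules out the baseline.

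**Theorem 2** *Fix $d\ge1$ and $\lambda>1$, and consider the problems of Section 2. There are $c,C,\alpha_0>0$, depending only on $d$ and $\lambda$, with the following property. If $0<\alpha\le\alpha_0$ and $\ln2\le\ell\le\alpha^{-d/2}$, then*

$$\frac{c\,t_\alpha\ell}{(\ln(e+\ell))^{2/(d+2)}}\ \le\ \inf\ \sup_{\theta\in\Theta}\pi_\beta(\alpha)\ \le\ \frac{C\,t_\alpha\ell}{(\ln(e+\ell))^{2/(d+2)}}.$$

*The infimum is over solvers that are $\lambda$-efficient in mean, and they may depend on $\alpha$ and $\beta$.*

Here $\lambda$ affects only the constants. The table collects the three orders, each valid in the range stated above.

| Constraint on progress curves | Optimal order of $\sup_\theta\pi_\beta(\alpha)$ |
|---|---|
| None | $t_\alpha\,\ell^{d/(d+2)}$ |
| Mean within a factor $\lambda$ | $t_\alpha\,\ell\,(\ln(e+\ell))^{-2/(d+2)}$ |
| Quantiles within a factor $\lambda$ | $\min\{t_\alpha\,\ell^{(\sqrt\lambda+1)/(\sqrt\lambda-1)},\ \ell/\alpha\}$ |

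## 4 A Solver That Attains the Bound

### 4.1 The Location Problem

The solver for Part 2 of Theorem 1 usually recommends $\bar\xi_n$. At a sparse random set of times, it instead scans a ball around a recent sample mean. The radius of the ball grows with the amount by which the sample mean has moved.

Let $p:=\lceil3/\kappa\rceil$, so $p\ge4$. The construction uses three constants that depend only on $d$ and $\lambda$: integers $k_0\ge1$ and $m\ge2$, and a radius $R_*>0$. They are fixed in Appendix C.

**Scales and blocks.** A *scale* is a number $N=2^{pi}\ge m$, with $i$ an integer. For a given scale and $k\ge k_0$, put $n_k:=Nk^p$ and call $[n_k,n_{k+1})$ *block $k$*.

Let $M:=\lfloor N/m\rfloor$. Choose points $z_1,\dots,z_M$ in the unit ball so that every point of that ball is within $3M^{-1/d}$ of one of them.

**Reserved times.** In block $k$, reserve the first $mkM$ integers that are odd multiples of $2^{\lfloor\log_2k\rfloor}$. There are enough of them: they are spaced at most $2k$ apart, and the block has length at least $Npk^{p-1}$, so it contains at least $Nk\ge mkM$ of them.

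No time is reserved twice. Indeed, a reserved time $n$ determines $\lfloor\log_2k\rfloor$. The identity $\lfloor\log_2n^{1/p}\rfloor=i+\lfloor\log_2k\rfloor$ then determines its scale, and hence its block.

**Search radius.** At the start of block $k$, compute

$$V_k:=\sum_{j=k_0}^{k-1}\frac{n_jn_{j+1}}{n_{j+1}-n_j}\,\|\bar\xi_{n_{j+1}}-\bar\xi_{n_j}\|^2,\qquad R_k:=\max\{R_*,\ \sqrt{V_k}-\delta_k\},$$

where $\delta_k:=\sqrt{dk}+1$. Also put $\sigma_k^2:=\lambda(k/(k+1))^p-1$, which is positive by the choice of $k_0$.

**Recommendations.** Split the reserved times of the block into $mk$ groups of size $M$. Independently of the data and of each other, choose one group uniformly at random and a uniformly distributed orthogonal matrix $O$. At the $j$th time of the chosen group, recommend

$$\bar\xi_{n_k}+n_k^{-1/2}\sigma_kR_k\,Oz_j. \tag{1}$$

At every time $n$ that is not in a chosen group of any scale, recommend $\bar\xi_n$.

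### 4.2 General Problems and Solvers

The construction changes only what is recommended, so it can be added to other solvers without further simulation. Consider an objective $f$ on $\mathbb R^d$ with minimizer $x^*$, and a base solver with recommendations $\hat X_n$. We assume the following.

**A1** $f(x_0)>f(x^*)$, and $f(x)-f(x^*)=(x-x^*)^\top H(x-x^*)+o(\|x-x^*\|^2)$ as $x\to x^*$, with $H$ positive definite.

**A2** There is a positive definite $S$ such that, for every $J$, as $N\to\infty$,
$$\big(\sqrt N(\hat X_{jN}-x^*)\big)_{j=1}^J\Rightarrow\big(S^{1/2}W(j)/j\big)_{j=1}^J,$$
where $W$ is a standard Brownian motion in $\mathbb R^d$.

**A3** After $n$ replications a positive definite estimator $\hat S_n$ is available, and $\hat S_n\to S$ in probability.

For conditions under which averaged stochastic approximation has these properties, see Polyak and Juditsky [1992], Chen et al. [2020] and Lee et al. [2022].

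The *modified solver* is that of Section 4.1 with $\hat X_n$ in place of $\bar\xi_n$ and two further changes at each scale $N$. The differences in $V_k$ are multiplied by $\hat S_N^{-1/2}$, and the second term of (1) is multiplied by $\hat S_N^{1/2}$.

**Theorem 3** *Suppose that A1–A3 hold and $\lambda>1$. Let $\hat\chi_\beta$ be the quantile progress of the base solver, and let $\chi_\beta$ and $\pi_\beta$ refer to the modified solver.*

1. *For every $\beta\in(0,1)$, $\limsup_{n\to\infty}\chi_\beta(n)/\hat\chi_\beta(n)\le\lambda$.*
2. *There is a constant $C$, not depending on $\beta$, such that $\limsup_{\alpha\to0}\pi_\beta(\alpha)/t_\alpha\le C\ell^{1/\kappa}$ for every $\beta\in[1/2,1)$.*

## 5 Conclusions

Even on a quadratic problem with Gaussian inputs, no solver has progress curves and solve-time quantiles that are both of optimal order at all confidence levels. Theorems 1 and 2 measure the conflict up to constants. Their worst-case lower bounds extend to any problem class containing this family. Theorem 3 shows that, under A1–A3, solve times of order $t_\alpha$ can be obtained at an arbitrarily small asymptotic cost in quantile progress. Near-optimal progress curves therefore do not certify that a solver recognizes the solutions responsible for its solvability profile.

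An evaluator can remove the polynomial gain from scanning by inspecting recommendations only at times $1,2,4,\dots$. By Lemma 2 below with zero drift, the probability of success by time $t$, averaged over a fixed part of $\Theta$, is then $O((\alpha t)^{d/2})$. The worst-case median solve time of every solver is then at least of order $1/\alpha$.

Our results concern orders of growth in fixed dimension. The constants in Section 4 are large, and we make no claim about practical budgets. We have also left aside the error from estimating solve times with postreplications.

# Appendices

## A Preliminaries and Proof of Proposition 1

Constants depend only on $d$ and $\lambda$ unless stated otherwise, and $C$ may change from line to line. We write $Z$ for a standard normal vector in $\mathbb R^d$. We use three standard facts.

**F1** If $V$ is chi-squared with at most $j$ degrees of freedom, then $\Pr\{\sqrt V>\sqrt j+u\}\le e^{-u^2/2}$ for $u\ge0$. This is Gaussian concentration [Boucheron et al., 2013, Theorem 5.6].

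**F2** For a symmetric convex set $E$ and a vector $v$, $\Pr\{Z+sv\in E\}$ is nonincreasing in $s\ge0$ [Anderson, 1955].

**F3** For every $M\ge1$, a ball of radius $R$ contains $M$ points such that each point of the ball is within $3RM^{-1/d}$ of one of them [Vershynin, 2018, Corollary 4.2.13]. Recommending these points in turn is called *scanning* the ball.

Put $r:=2\sqrt\alpha$. For $\theta\in\Theta$,

$$\|X_n-\theta\|\le\sqrt\alpha\ \Longrightarrow\ \nu_n\le\alpha\ \Longrightarrow\ \|X_n-\theta\|\le r.$$

Let $\mathcal H_\theta(t)$ be the event that $\|X_n-\theta\|\le r$ for some $1\le n\le t$.

A *shifted law* makes the $\xi_i$ independent and normal with identity covariance and arbitrary means, leaving the solver's internal randomness unchanged. The *distance up to time $t$* between shifted laws with means $(m_i)$ and $(m_i')$ is $(\sum_{i\le t}\|m_i-m_i'\|^2)^{1/2}$.

**Lemma 1** *Let $P$ and $Q$ be shifted laws at distance $D$ up to time $t$.*

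1. *If the event $\mathcal A$ is determined by time $t$ and $P(\mathcal A)\le e^{-u^2/2}$ with $u\ge D$, then $Q(\mathcal A)\le e^{-(u-D)^2/2}$.*
2. *Suppose $P=P_\theta$, $\beta\ge1/2$, $D^2\le\ell/2$ and $Q(\mathcal H_\theta(t))\le1/10$. Then $\pi_\beta(\alpha)>t$ on problem $\theta$.*

*Proof.* For Part 1 we may assume $0<D<u$. The likelihood ratio $dQ/dP$ up to time $t$ has $q$th moment $e^{q(q-1)D^2/2}$ under $P$. Hölder's inequality gives $Q(\mathcal A)\le P(\mathcal A)^{1-1/q}e^{(q-1)D^2/2}$. Take $q=u/D$.

For Part 2, suppose that $\pi_\beta(\alpha)\le t$. Then $P_\theta(\mathcal H_\theta(t)^c)\le e^{-\ell}$. Part 1 with $u=\sqrt{2\ell}$ gives $Q(\mathcal H_\theta(t)^c)\le e^{-\ell/4}\le2^{-1/4}<9/10$, a contradiction. $\square$

*Proof of Proposition 1.* For the upper bound, take $n$ replications. Then use $n$ recommendations to scan the ball of radius $(\sqrt d+\sqrt{2\ell})/\sqrt n$ around $\bar\xi_n$. By F1, this ball contains $\theta$ with probability at least $\beta$. The scan has accuracy $C\sqrt\ell\,n^{-1/2-1/d}$, which is at most $\sqrt\alpha$ for some $n$ of order $t_\alpha\ell^{d/(d+2)}$.

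For the lower bound, let $t=c\,t_\alpha\ell^{d/(d+2)}$ and $h=r(10t)^{1/d}$. Since $t\le c\,\alpha^{-d/2}$, a small $c$ gives $h\le1/2$ and $th^2\le\ell/2$. Fix $\zeta$ with $\|\zeta\|=3/2$. The average of $P_\zeta(\mathcal H_\theta(t))$ over $\theta$ in the ball of radius $h$ around $\zeta$ is at most $t(r/h)^d=1/10$. Lemma 1, with $Q=P_\zeta$, therefore applies to some $\theta$ in that ball. $\square$

## B Proof of Theorem 1, Part 1

Choose $\eta>0$ so that $\mathcal B:=\{\theta:1+\eta\le\|\theta\|\le2-\eta\}$ has at least two thirds of the volume of $\Theta$. Let $\mathcal B_n$ be the set of points within $n^{-1/2}$ of $\mathcal B$.

The next lemma separates the chance of coming within sampling error of the optimum from the further chance of hitting it.

**Lemma 2** *Fix drift vectors $m_1,m_2,\dots$, and let $Q_\zeta$ be the shifted law with means $\zeta+m_i$. For every solver and $n\ge1$,*

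$$\frac1{|\mathcal B|}\int_{\mathcal B}Q_\theta\{\|X_n-\theta\|\le r\}\,d\theta\le C(r\sqrt n)^d\sup_{\zeta\in\mathcal B_n}Q_\zeta\{\|X_n-\zeta\|\le r+n^{-1/2}\}^{1/2},$$

*where $C$ depends only on $d$.*

*Proof.* Let $\|v\|\le n^{-1/2}$ and $\zeta=\theta+v$. Under $Q_\zeta$, the vector $Z_\zeta:=n^{-1/2}\sum_{i\le n}(\xi_i-\zeta-m_i)$ is standard normal. Up to time $n$,

$$\frac{dQ_\theta}{dQ_\zeta}=\exp\big(-\sqrt n\,v^\top Z_\zeta-n\|v\|^2/2\big)\le e^{\|Z_\zeta\|}.$$

Changing variables from $\theta$ to $\zeta$ bounds the integral in the lemma by

$$\int_{\mathcal B_n}\mathbb E_{Q_\zeta}\big[e^{\|Z_\zeta\|}\,\mathbb I(\|X_n-\zeta+v\|\le r)\big]\,d\zeta.$$

Now average over $v$ in the ball of radius $n^{-1/2}$. The average of the indicator is at most $(r\sqrt n)^d\,\mathbb I(\|X_n-\zeta\|\le r+n^{-1/2})$. The Cauchy–Schwarz inequality finishes the proof, since $\mathbb Ee^{2\|Z\|}<\infty$ and $|\mathcal B_n|\le C|\mathcal B|$. $\square$

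Put $n_0:=\epsilon t_\alpha$ and $t:=c\Psi$. We will choose $\epsilon$, then $c$, then $\alpha_0$. The other constants below do not depend on these choices.

**Step 1: a slowly fading drift.** Let $a:=(1+\kappa)/2$ and $b:=(2+\kappa)/4$, and define

$$G(x):=\frac{x^a}{a}-\frac{x^b}{b},\qquad \mathcal E(x):=\int_0^xG'(y)^2\,dy=\frac1\kappa\Big(x^\kappa-\frac83x^{3\kappa/4}+2x^{\kappa/2}\Big).$$

Set $h_i:=\sqrt{n_0}\,[G(i/n_0)-G((i-1)/n_0)]$. With $x=n/n_0$, telescoping and the Cauchy–Schwarz inequality give

$$\sum_{i\le n}h_i=\sqrt{n_0}\,G(x),\qquad \sum_{i\le n}h_i^2\le\mathcal E(x). \tag{2}$$

Fix a unit vector $e_1$, and let $Q_\zeta$ be the shifted law with means $\zeta+(r+h_i)e_1$.

Let $\omega:=\lambda/(\lambda-1)$. Since $\sqrt\lambda=(1+\kappa)/(1-\kappa)$, we have $\omega=a^2/\kappa$. The leading terms therefore cancel in

$$\Gamma(x):=\omega\frac{G(x)^2}{x}-\mathcal E(x)=\frac1\kappa\Big[\frac{4(1-\kappa)}{3(2+\kappa)}\,x^{3\kappa/4}+\Big(\frac{a^2}{b^2}-2\Big)x^{\kappa/2}\Big]. \tag{3}$$

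The coefficient of $x^{3\kappa/4}$ is positive.

**Step 2: an efficient solver rarely comes near $\zeta$ under $Q_\zeta$.** Fix $n\le t$ and $\zeta\in\mathcal B_n$, and write $x=n/n_0$. Define

$$w:=\frac\omega n\sum_{i\le n}h_i,\qquad \theta':=\zeta+(r+w)e_1,\qquad u:=w\sqrt{n/\lambda}-\sqrt d-2.$$

For large $x$, (2) gives

$$0<w\sqrt n=\omega\,G(x)/\sqrt x\le(\omega/a)\,x^{\kappa/2}. \tag{4}$$

The distance $D$ between $Q_\zeta$ and $P_{\theta'}$ up to time $n$ satisfies $D^2=\sum_{i\le n}(h_i-w)^2$. Expanding the square and using $1-1/\lambda=1/\omega$, we get

$$\frac{nw^2}{\lambda}-D^2=\frac\omega n\Big(\sum_{i\le n}h_i\Big)^2-\sum_{i\le n}h_i^2\ge\Gamma(x).$$

For large $x$ the right side is positive, so $w\sqrt{n/\lambda}-D\ge\Gamma(x)/(2w\sqrt{n/\lambda})$. By (3) and (4), there are $x_1\ge1$ and $c_1>0$ such that, for $x\ge x_1$, (4) holds and

$$u-D\ge c_1x^{\kappa/4}\ge2. \tag{5}$$

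Suppose that $x\ge x_1$. We check that the efficiency hypothesis applies to problem $\theta'$ at level $\beta':=1-e^{-u^2/2}$.

- By (4), $w\le\omega/(a\sqrt{n_0})$. For small $\alpha_0$ we thus have $n^{-1/2}+r+w\le\eta$, so $\theta'\in\Theta$.
- By (5), $u\ge2$, so $\beta'\ge1/2$.
- By (4) and $n\le t$, we have $u^2\le(\omega/a)^2(c/\epsilon)^\kappa\ell$. This is at most $2\ell$ for small $c$, so $\beta'\le\beta$.

Let $\mathcal A:=\{\|X_n-\zeta\|\le r+n^{-1/2}\}$. On $\mathcal A$,

$$\sqrt n\,\|X_n-\theta'\|\ge w\sqrt n-1>\sqrt\lambda\,(\sqrt d+u)\ge\sqrt{\lambda q_{\beta'}},$$

where the last step uses F1. Efficiency at level $\beta'$ gives $P_{\theta'}(\mathcal A)\le e^{-u^2/2}$. Lemma 1 and (5) then give

$$Q_\zeta(\mathcal A)\le\exp(-c_1^2x^{\kappa/2}/2). \tag{6}$$

**Step 3: summing over time.** Apply Lemma 2, using (6) when $n\ge x_1n_0$ and the trivial bound $1$ otherwise. Provided $n_0\ge1$, which holds for small $\alpha_0$,

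$$\frac1{|\mathcal B|}\int_{\mathcal B}Q_\theta(\mathcal H_\theta(t))\,d\theta\le Cr^d\sum_{n\ge1}n^{d/2}e^{-c_1^2(n/n_0)^{\kappa/2}/4}\le Cr^dn_0^{1+d/2}\le C\epsilon^{1+d/2}.$$

Choose $\epsilon$ so that this is at most $1/40$. By Markov's inequality, $Q_\theta(\mathcal H_\theta(t))\le1/10$ on at least three quarters of $\mathcal B$, and hence on at least half of $\Theta$.

**Step 4: removing the drift.** By (2), the squared distance between $Q_\theta$ and $P_\theta$ up to time $t$ is at most

$$2r^2t+2\mathcal E(t/n_0)\le8c\ell+\frac2\kappa\Big[(c/\epsilon)^\kappa\ell+2(c/\epsilon)^{\kappa/2}\sqrt\ell\Big].$$

Since $\ell\ge\ln2$, this is at most $\ell/2$ for small $c$. Part 2 of Lemma 1 gives $\pi_\beta(\alpha)>t$ on at least half of $\Theta$. $\square$

## C Proof of Theorem 1, Part 2

**The constants.** Put $\gamma:=(1-\kappa)/2$, and define

$$\kappa_k:=\frac{\gamma(1-\gamma)}{\gamma+\sigma_k^{-2}}\Big(1-\Big(\frac k{k+1}\Big)^p\Big),\qquad \Lambda_k:=k^{p\kappa}(1+k^{-1/2}).$$

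We have $(\lambda-1)^{-1}=\gamma^2/\kappa$ and $\kappa+\gamma=1-\gamma$. Hence $\gamma(1-\gamma)/(\gamma+(\lambda-1)^{-1})=\kappa$. Since $\sigma_k^2=\lambda-1+O(1/k)$, it follows that $\kappa_k=p\kappa/k+O(k^{-2})$.

Because $p\kappa\ge3$, we also have $\delta_k/\sqrt{\Lambda_k}=O(1/k)$. Thus

$$1+\kappa_k\Big(1-\frac{\delta_k}{\sqrt{\Lambda_k}}\Big)^2=1+\frac{p\kappa}k+O(k^{-2}),\qquad \frac{\Lambda_{k+1}}{\Lambda_k}=1+\frac{p\kappa}k-\frac1{2k^{3/2}}+O(k^{-2}).$$

We can therefore choose $k_0$ so that, for all $k\ge k_0$, we have $\sigma_k^2>0$, $k^{p\kappa}\ge4dk$ and

$$\Lambda_k+\kappa_k\big(\sqrt{\Lambda_k}-\delta_k\big)_+^2\ge\Lambda_{k+1}. \tag{7}$$

Next define $R_*$ by $\gamma\sigma_{k_0}^2R_*^2=\Lambda_{k_0}$. Finally choose an integer $m\ge2$ with $1/m\le\Pr\{\|Z\|>R_*\}$.

**Efficiency.** Fix a scale, and put $y_k:=\bar\xi_{n_k}-\theta$ and $A_k:=n_k\|y_k\|^2$. The covariance of $\bar\xi_n$ and $\bar\xi_{n'}$ is $I/\max(n,n')$. It follows that $y_k$ and the differences $y_{j+1}-y_j$, $k_0\le j<k$, are independent. The $j$th difference has covariance $(1/n_j-1/n_{j+1})I$.

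Consequently $V_k$ is independent of $y_k$. Both $V_k$ and $V_k+A_k$ are chi-squared with at most $dk$ degrees of freedom.

**Lemma 3** *Let $Z$, $R_k$, $O$ and $B$ be independent, where $B$ is Bernoulli with mean $1/(mk)$. For any $\|z\|\le1$ and any positive definite quadratic form $\psi$, the random variable $\psi(Z+\sigma_kBR_kOz)$ is stochastically no larger than $(1+\sigma_k^2)\psi(Z)$.*

*Proof.* We first show that $BR_k$ is stochastically no larger than $\|Z\|$. For $0\le y<R_*$,

$$\Pr\{BR_k>y\}\le1/m\le\Pr\{\|Z\|>y\}.$$

For $y\ge R_*$, F1 gives $\Pr\{BR_k>y\}\le\frac12e^{-(y+1)^2/2}$. On the other hand,

$$\Pr\{\|Z\|>y\}\ge\Pr\{y<|Z_1|\le y+1\}\ge\sqrt{2/\pi}\,e^{-(y+1)^2/2},$$

which is larger.

Now write $Oz=\|z\|U$, with $U$ uniform on the unit sphere. By F2, $\Pr\{\psi(Z+\sigma_ksU)>y\}$ is nondecreasing in $s\ge0$. We may therefore replace $BR_k\|z\|$ by an independent copy of $\|Z\|$ without decreasing any tail probability. That copy times $U$ is standard normal, so the argument of $\psi$ becomes $N(0,(1+\sigma_k^2)I)$. $\square$

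At an unreserved time, $X_n=\bar\xi_n$. At a reserved time $n$ in block $k$, let $B$ indicate whether its group is chosen, and let $z$ be its assigned point. Conditioning on $B$ shows that $n\|X_n-\theta\|^2$ is stochastically no larger than

$$\frac{n_{k+1}}{n_k}\,\|Z+\sigma_kBR_kOz\|^2.$$

Since $(n_{k+1}/n_k)(1+\sigma_k^2)=\lambda$, Lemma 3 shows that this is stochastically no larger than $\lambda\|Z\|^2$. The solver is thus $\lambda$-efficient at every level.

**Repeated failure requires an improbable path.** The next lemma is deterministic. It holds for arbitrary values of the vectors $y_k$.

**Lemma 4** *There is a constant $C_0$ such that, for every scale $N$ and every $K>k_0$, at least one of the following holds:*

$$\min_{n<n_K}\|X_n-\theta\|\le C_0N^{-1/2-1/d},\qquad\text{or}\qquad V_K+A_K\ge K^{p\kappa}.$$

*Proof.* Suppose that $R_k^2\le R_*^2+\Lambda_{k+1}$. Since $\Lambda_{k+1}\le Ck^p$, the ball scanned in block $k$ has radius $\sigma_kR_k/\sqrt{n_k}\le CN^{-1/2}$. As $M\ge N/(2m)$, the scan has accuracy at most $C_0N^{-1/2-1/d}$ for a constant $C_0$.

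Assume that the first alternative fails with this $C_0$. Then $\theta$ lies outside each such ball. That is, for $k_0\le k<K$,

$$R_k^2\le R_*^2+\Lambda_{k+1}\quad\Longrightarrow\quad A_k>\sigma_k^2R_k^2. \tag{8}$$

Let $L_k:=V_k+\gamma A_k$ and $\Delta_k:=n_{k+1}-n_k$. For $s_1,s_2>0$ and any vectors $y,y'$,

$$s_1\|y'-y\|^2+s_2\|y'\|^2\ge\frac{s_1s_2}{s_1+s_2}\|y\|^2.$$

Apply this with $s_1=n_kn_{k+1}/\Delta_k$, $s_2=\gamma n_{k+1}$, $y=y_k$ and $y'=y_{k+1}$. It gives

$$L_{k+1}-L_k\ge\gamma A_k\Big(\frac{n_{k+1}}{n_k+\gamma\Delta_k}-1\Big)\ge\gamma(1-\gamma)\frac{\Delta_k}{n_{k+1}}A_k. \tag{9}$$

We show by induction that $L_k\ge\Lambda_k$ for $k_0\le k\le K$. At $k_0$ we have $V_{k_0}=0$ and $R_{k_0}=R_*$. So (8) gives $L_{k_0}>\gamma\sigma_{k_0}^2R_*^2=\Lambda_{k_0}$.

Suppose that $L_k\ge\Lambda_k$ for some $k<K$. If $V_k\ge\Lambda_{k+1}$, then $L_{k+1}\ge V_k\ge\Lambda_{k+1}$ and the step is complete.

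Otherwise (8) applies, and $\sqrt{V_k}\le R_k+\delta_k\le\sqrt{A_k}/\sigma_k+\delta_k$. The triangle inequality in $\mathbb R^2$ yields

$$\sqrt{L_k}\le\sqrt{(\gamma+\sigma_k^{-2})A_k}+\delta_k.$$

Solving for $A_k$ and substituting in (9) gives

$$L_{k+1}\ge L_k+\kappa_k\big(\sqrt{L_k}-\delta_k\big)_+^2.$$

The right side is increasing in $L_k$, so (7) gives $L_{k+1}\ge\Lambda_{k+1}$. This completes the induction, and $V_K+A_K\ge L_K\ge K^{p\kappa}$. $\square$

**The solve time.** Let $K$ be the least integer greater than $k_0$ with $K^{p\kappa}>8\ell$. Then $K^p\le C\ell^{1/\kappa}$. By F1 and $K^{p\kappa}\ge4dK$,

$$\Pr\{V_K+A_K\ge K^{p\kappa}\}\le e^{-K^{p\kappa}/8}<1-\beta. \tag{10}$$

Let $N$ be the least scale with $C_0N^{-1/2-1/d}\le\sqrt\alpha$, so that $N\le Ct_\alpha$. Lemma 4 and (10) give

$$\pi_\beta(\alpha)\le NK^p\le Ct_\alpha\ell^{1/\kappa}.$$

Finally, efficiency and F1 give $\Pr\{\nu_n\le\alpha\}\ge\beta$ at $n=\lceil\lambda(\sqrt d+\sqrt{2\ell})^2/\alpha\rceil$. Hence also $\pi_\beta(\alpha)\le C\ell/\alpha$. $\square$

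## D Proof of Theorem 2

**Lower bound.** Define $h$ and $t$ by

$$h^{d+2}=80\lambda d\,r^d\ln(e+\ell),\qquad t=\ell/(8h^2).$$

Then $t$ has the order stated in the theorem. For small $\alpha_0$ and $\ell\le\alpha^{-d/2}$, we have $2r\le h\le1/4$.

Fix $\zeta$ with $\|\zeta\|=3/2$, and draw $\theta$ uniformly from the shell $\{h\le\|\theta-\zeta\|\le2h\}\subset\Theta$. A given recommendation is within $r$ of at most a fraction $(r/h)^d$ of this shell. It is within $r$ of none of the shell unless $\|X_n-\zeta\|\ge h/2$. By efficiency in mean and Markov's inequality, that event has $P_\zeta$-probability at most $4\lambda d/(nh^2)$.

The average of $P_\zeta(\mathcal H_\theta(t))$ over the shell is therefore at most

$$\Big(\frac rh\Big)^d\sum_{n\le t}\min\Big\{1,\frac{4\lambda d}{nh^2}\Big\}\le\Big(\frac rh\Big)^d\,\frac{8\lambda d}{h^2}\ln(e+\ell)=\frac1{10}.$$

The squared distance between $P_\zeta$ and $P_\theta$ up to time $t$ is at most $4h^2t=\ell/2$. Lemma 1 gives $\pi_\beta(\alpha)>t$ for some $\theta$ in the shell.

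**Upper bound.** Put $\epsilon:=\min\{1,(\lambda-1)d/(4d+16)\}$. Choose $J_0\ge1$ such that

$$4(d+4^J)\Pr\{\|Z\|^2>2^J\}\le(\lambda-1)d\qquad\text{for all }J\ge J_0. \tag{11}$$

Let $J$ be the least integer with $J\ge J_0$ and $4^J\ge(\sqrt d+\sqrt{2\ell})^2$. Then $4^J$ is of order $\ell$, and $J$ is of order $\ln(e+\ell)$. Set

$$s:=\lceil C_1t_\alpha J^{-2/(d+2)}\rceil,\qquad h:=s^{-1/2},\qquad n':=s2^J,\qquad n'':=s4^J.$$

Since $\ell\le\alpha^{-d/2}$, the quantity $t_\alpha J^{-2/(d+2)}$ is bounded below by a positive constant. A large $C_1$ thus ensures that $\epsilon s\ge1$ and

$$6h\,(J\lfloor\epsilon s\rfloor)^{-1/d}\le\sqrt\alpha. \tag{12}$$

The solver recommends $\bar\xi_n$ except during two scans.

1. For each $j=J,\dots,2J-1$, it selects a uniformly random set of $\lfloor\epsilon s\rfloor$ times in $[s2^j,s2^{j+1})$. It uses these $J\lfloor\epsilon s\rfloor$ times to scan the ball of radius $2h$ around $\bar\xi_{n'}$.
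2. On the event $E:=\{\|\bar\xi_{n''}-\bar\xi_{n'}\|>h\}$, it uses all times in $[n'',2n'')$ to scan the ball of radius $h$ around $\bar\xi_{n''}$.

By (12) and $n''\ge Js$, both scans have accuracy at most $\sqrt\alpha$. By F1, $\|\bar\xi_{n''}-\theta\|\le h$ with probability at least $\beta$. In that case $\theta$ lies in the first ball if $E$ fails, and in the second ball if $E$ occurs. Hence $\pi_\beta(\alpha)\le2n''$, which has the stated order.

It remains to check efficiency in mean. A time $n\in[s2^j,s2^{j+1})$ is selected for the first scan with probability at most $\epsilon2^{-j}$. Therefore

$$n\,\mathbb E\|X_n-\theta\|^2\le d+n\epsilon2^{-j}\Big(\frac{2d}{n'}+8h^2\Big)\le d+\epsilon(4d+16)\le\lambda d.$$

The event $E$ is independent of $\bar\xi_{n''}$ and has probability at most $\Pr\{\|Z\|^2>2^J\}$. For $n\in[n'',2n'')$, (11) then gives

$$n\,\mathbb E\|X_n-\theta\|^2\le d+2n''\Pr(E)\Big(\frac{2d}{n''}+2h^2\Big)\le\lambda d.\qquad\square$$

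## E Proof of Theorem 3

For a scale $N$, put $y_k:=\hat S_N^{-1/2}(\hat X_{n_k}-x^*)$. By A2, A3 and Slutsky's theorem, for each fixed $K$,

$$(\sqrt N\,y_k)_{k=k_0}^K\Rightarrow\big(W(k^p)/k^p\big)_{k=k_0}^K\qquad\text{as }N\to\infty. \tag{13}$$

The limit is exactly the law of the corresponding vector in Appendix C. The variables $V_k$, $R_k$ and $A_k=n_k\|y_k\|^2$ are continuous functions of this vector.

**Part 1.** Let $g:=f(x_0)-f(x^*)$ and $\psi(z):=z^\top S^{1/2}HS^{1/2}z$. By A1 and A2, $n(f(\hat X_n)-f(x^*))\Rightarrow\psi(Z)$. The limit has a continuous distribution function that is strictly increasing on $[0,\infty)$. Thus $ng\hat\chi_\beta(n)$ converges to its positive $\beta$-quantile. It suffices to show that, for every $y>0$,

$$\limsup_{n\to\infty}\Pr\{ng\nu_n>\lambda y\}\le\Pr\{\psi(Z)>y\}. \tag{14}$$

Take a subsequence attaining the limit superior. After passing to a further subsequence, one of three cases holds: the times are all unreserved; they are reserved with block index $k\to\infty$; or they are reserved with $k$ constant.

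In the first two cases $\Pr\{X_n\ne\hat X_n\}\to0$, because a given group is chosen with probability $1/(mk)$. So (14) follows from the limit for the base solver.

In the third case $N\to\infty$, and we may assume that the assigned points converge to some $z$ in the unit ball. Condition on whether the group is chosen, and use (13), A1–A3 and $n\le n_{k+1}$. The left side of (14) is then at most

$$\Pr\Big\{\Big(\frac{k+1}k\Big)^p\psi(Z+\sigma_kBR_kOz)>\lambda y\Big\},$$

where the variables are distributed as in Lemma 3. Here we use that the limiting law has no atoms. Lemma 3 bounds this probability by $\Pr\{\psi(Z)>y\}$, which proves (14).

**Part 2.** Fix $\beta$ and take $K$ as in (10). Lemma 4 is deterministic, so it applies in the coordinates given by $\hat S_N^{-1/2}$. By (10) and (13), the probability of its second alternative has a limit strictly below $1-\beta$. Also, $\|\hat S_N\|\le2\|S\|$ with probability tending to one.

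Hence, for all large scales $N$, with probability at least $\beta$ some $n<NK^p$ satisfies

$$\|X_n-x^*\|^2\le2\|S\|C_0^2N^{-1-2/d}.$$

For large $N$, A1 shows that this recommendation has $\nu_n\le C_2N^{-1-2/d}$, where $C_2:=4\|H\|\|S\|C_0^2/g$.

For small $\alpha$, take the least scale $N$ with $C_2N^{-1-2/d}\le\alpha$. Then $\pi_\beta(\alpha)\le NK^p\le Ct_\alpha\ell^{1/\kappa}$, where $C$ depends only on $d$, $\lambda$ and $C_2$. $\square$
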